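# A Sharp Threshold for Closed-Form Approximation of Fairness-Sensitive PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract**—Link-based rankings can give minority groups less than their share of visibility. Fairness-Sensitive PageRank (FSPR) corrects this by optimizing the jump vector, and a recent mean-field formula estimates the result from in-degrees and group labels. However, that formula has no worst-case guarantee. In this work, we determine when a richer formula can have one, on $N$-node directed networks with fixed jump probability $\nu$ and fixed in-degree bound $\Delta\ge2$. Formulas may use arbitrary nonlinearities, aggregates and matrix inverses, with a fixed number of node indices and no node identifiers. If $(1-\nu)^2\Delta\le1$, polylogarithmic nesting depth gives exactly fair scores with $\ell_1$ error $1/N$. If $(1-\nu)^2\Delta>1$, we construct networks on which every normalized formula of depth at most $N^\zeta$ has error at least $2-N^{-\zeta}$, for a constant $\zeta>0$. The largest possible error is 2. For rational $\nu$, the same threshold governs deterministic polylogarithmic-time parallel algorithms, unless PSPACE = EXP. At the usual value $\nu=0.15$, degree two is already above the threshold.

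## I. Introduction

The visibility of individuals in a social network depends on their position, and ranking algorithms can widen the resulting gaps between groups [1]. PageRank [2], which scores nodes by a random walk with restarts, is a prominent example.

Tsioutsiouliklis et al. [3] introduced Fairness-Sensitive PageRank (FSPR) as a remedy. Among all jump vectors that give the protected group a prescribed total score, it selects the one that changes PageRank least. Their method inverts a matrix and solves a quadratic program. Kumar, Dixit and Saxena [4] replaced both steps by a mean-field closed form and reported close agreement with FSPR on six real networks. This leaves open whether a better formula, perhaps using longer walks, spectra or matrix inverses, could be accurate on every network.

Nearby results do not answer this question. Kariotakis and Konar [5] obtain geometric convergence for a different definition of fair PageRank. Thorup et al. [6] show that estimating one ordinary PageRank score takes polylogarithmic time exactly when $(1-\nu)\Delta\le1$. Chen et al. [7] show that graph neural networks can represent solutions of convex quadratic programs when depth is unrestricted. The Weisfeiler–Leman lower bounds of [8]–[10] concern distinguishing graphs exactly, and do not by themselves limit numerical approximation.

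In this work, we show that the answer is decided by
$$\kappa=(1-\nu)^2\Delta,\qquad \theta=\frac{\log\kappa}{\log\Delta},$$
where $\nu$ is the jump probability and $\Delta$ bounds the in-degree. Table I summarizes the results. Above the threshold, the scores produced by any shallow formula have almost no overlap with FSPR on our networks.

**Table I.** Worst-case approximation of FSPR on directed networks, for fixed $\nu$, $\Delta$ and number $k\ge3$ of node indices. Lower bounds concern normalized outputs. The last column assumes rational $\nu$ and deterministic algorithms.

| Regime | Depth sufficient for error $\varepsilon$ | Depth needed for error $2-\Omega(1)$ | Parallel (NC) algorithm |
|---|---|---|---|
| $\kappa<1$ | $O(\log(N/\varepsilon))$ | – | achieves error $1/N$ |
| $\kappa=1$ | $O(\log^2N\log(N/\varepsilon))$ | – | achieves error $1/N$ |
| $\kappa>1$ | $O(N^\theta\log(N/\varepsilon))$ | more than $N^{\theta/(250k)}$ | none with error $2-\Omega(1)$, unless PSPACE = EXP |

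The threshold has a simple origin. When $\Delta$ nodes of equal score feed one node, the sum of squared scores is multiplied by $\kappa$. For $\kappa>1$, in-trees therefore magnify selected terms of the FSPR objective until they act as constraints.

Our main contribution is this mechanism and the threshold it yields. The upper bound is projected gradient descent. The lower bounds borrow the shifted gadgets of Cai, Fürer and Immerman [8], [9], Hella's bijection argument [11], Tanner's graph codes [12], and arithmetization from interactive proofs [13], [14]. Kalai, Raz and Regev [15] earlier used proof systems to obtain space hardness for approximate linear programming. Each numbered statement below follows the derivation that proves it.

## II. Fair PageRank Formulas

Consider an unweighted directed network with node set $V$, $|V|=N$, and protected group $R$. Let $P$ be the row-normalized adjacency matrix, with uniform rows at sinks. Put $\beta=1-\nu$ and
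$$Q=\nu(I-\beta P)^{-1}=\nu\sum_{t\ge0}\beta^tP^t .$$
A jump vector $v$ produces the scores $Q^\top v$, and ordinary PageRank is $p_0=Q^\top\mathbf 1/N$. The vector $r=Q\mathbf 1_R$ records the protected mass generated by a jump to each node. For a target $\phi$, the fair jump vectors form the set
$$\mathcal V=\{v\ge0:\ \mathbf 1^\top v=1,\ r^\top v=\phi\},$$
which we assume is nonempty. FSPR [3] is
$$p^*=Q^\top v^*,\qquad v^*=\arg\min_{v\in\mathcal V}\|Q^\top v-p_0\|_2 .\tag{1}$$

The *error* of an estimate $\hat p$ is $\|\hat p-p^*\|_1$, which is $N$ times the UtilityLoss of [4]. We write $p(X)=\sum_{u\in X}p(u)$. Throughout, $\nu\in(0,1)$ and the integers $\Delta\ge2$ and $k\ge3$ are fixed, and implied constants may depend on them.

### A. Closed-Form Model

Our model follows the matrix and tensor languages of [16], [17]. A *formula of width $k$* is a real-valued expression in reusable node indices $u_1,\dots,u_k$. It starts from the indicators of $u_i\to u_j$, $u_i=u_j$ and $u_i\in R$, and uses three operations.

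1. **Pointwise operation:** apply any real function to finitely many formulas.
2. **Aggregation:** let one index range over $V$, and apply any real function to the multiset of values taken by a tuple of formulas. Sums, medians and matrix products are examples.
3. **Matrix function:** regard a formula with two free indices as a matrix $A$, and take any polynomial in $A$, with coefficients that may depend on $A$. This includes $A^{-1}$, $e^A$ and spectral projectors.

The *depth* is the largest number of nested operations of types 2 and 3. The size is unrestricted. A formula with one free index defines an estimate $\hat p$.

The mean-field score of [4] has depth 2. Ordinary PageRank, the vector $r$, and the exact solution of the degree-class equations of [4] have constant depth. A $t$-layer graph neural network of fixed order has bounded width and depth $O(t)$.

### B. Approximation with Guaranteed Accuracy

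Suppose that all in-degrees are at most $\Delta$. The entries of $\mathbf 1^\top P^t$ sum to $N$, so in one further step the sinks contribute at most 1 to each entry. By induction, every column sum of $P^t$ is at most $1+\Delta+\dots+\Delta^t\le2\Delta^t$. It is also at most $N$, and the row sums equal 1. Since $\|A\|_2^2\le\|A\|_1\|A\|_\infty$,
$$\|Q\|_2\le\sigma:=\nu\sum_{t\ge0}\beta^t\sqrt{\min(2\Delta^t,N)},\qquad \|Q^{-1}\|_2\le\frac{1+\sqrt{2\Delta}}{\nu}.\tag{2}$$
Splitting the sum at $t=\log_\Delta N$ shows that $\sigma^2$ is $O(1)$, $O(\log^2N)$ or $O(N^\theta)$ when $\kappa<1$, $\kappa=1$ or $\kappa>1$, respectively.

Let $\Pi$ be the Euclidean projection onto $\mathcal V$. Starting from $v_0=0$, iterate
$$v_{j+1}=\Pi\big(v_j-\sigma^{-2}Q(Q^\top v_j-p_0)\big).\tag{3}$$
The optimum $v^*$ is a fixed point. The projection is nonexpansive, so by (2) the map contracts Euclidean distances by a factor $1-\Omega(\sigma^{-2})$. Therefore
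$$\|Q^\top v_j-p^*\|_1\le\|v_j-v^*\|_1\le\sqrt N\,e^{-\Omega(j/\sigma^2)}.$$

The optimality conditions for the projection give
$$\Pi(z)(u)=\max\{0,\ z(u)+a+b\,r(u)\},\tag{4}$$
where the scalars $a,b$ enforce the two equations defining $\mathcal V$. They can be chosen as functions of the multiset of pairs $(z(u),r(u))$. Hence each iteration adds only three to the depth.

**Theorem 1.** *For $0<\varepsilon<1$, there is a width-3 formula of depth $O(\sigma^2\log(N/\varepsilon))$, depending only on $N,\nu,\Delta,\phi,\varepsilon$, that returns an exactly fair PageRank vector with error at most $\varepsilon$ on every feasible $N$-node network with in-degrees at most $\Delta$.*

## III. Networks Above the Threshold

In this section $\kappa>1$, so $0<\theta<1$. We use the target
$$\phi=1-\beta^2=\nu+\nu\beta .$$
Call a network with this target *standard* if:

- all in-degrees and out-degrees are at most $\Delta$, and there are no sinks;
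- $|R|=\lfloor\phi N\rfloor$, so the target is the population share up to rounding, as in [4];
- $r$ takes both values 0 and 1, so every target in $[0,1]$ would be feasible.

### A. Amplification by In-Trees

Let $F$ be a directed graph with $n$ nodes in layers $0,\dots,d$, where $d\ge2$. Every arc goes to the next layer, and all in-degrees and out-degrees are at most $\Delta$. The nodes without outgoing arcs are exactly those of layer $d$, called *terminals*. Fix a nonempty set $S$ of *sources* in layer 0.

For a distribution $\mu$ on $S$, let $B\mu$ be the distribution of the terminal reached by a random walk started from $\mu$. Put $b_0=\min_\mu\|B\mu\|_2\le1$. We build a network whose FSPR nearly attains this minimum.

**Construction:** Given $0<\eta\le\nu/12$, let $h$ be the least integer with $\kappa^h\ge(\nu\beta^d\eta)^{-2}$. Set $K=\Delta^h$ and $J=\lceil\eta^{-2}\rceil$. Then
$$JK=O\big((\beta^d\eta)^{-4/\theta}\big).\tag{5}$$
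Take $J$ batches of $K$ copies of $F$. In each copy, protect exactly the sources and layer 1.

For each batch and terminal, make the $K$ copies of that terminal the leaves of a complete $\Delta$-ary in-tree. Use the same order of copies for every terminal. Link the root to one node of a new directed 2-cycle. The tree and its cycle form a *collector*, and they are unprotected.

Add one separate protected 2-cycle. The network now has $n_0\le4nJK$ nodes.

Let $N\ge Cn(JK)^2$ for a large constant $C$. Add $N_R$ protected and $N_U$ unprotected nodes so that the total is $N$ and $|R|=\lfloor\phi N\rfloor$. Arrange the new unprotected nodes in directed cycles of length 2 or 3. Give each new protected node one arc to these cycles, with at most $\Delta-1$ such arcs entering any node. There is room because
$$(\Delta-1)N_U-N_R\ge(\Delta-1)(\beta^2N-n_0)-\phi N\ge(\kappa-1)N-\Delta n_0\ge0 .$$

We have $r=1$ on the protected 2-cycle, $r=\phi$ at the sources, and $r\le\nu$ everywhere else. On the collectors $r=0$. The network is therefore standard.

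**Cost of jumping to sources:** Let $v$ be a distribution on the copies of $S$, and let $\mu$ be its sum over copies. Divide the nodes of the $J$ collectors of a terminal $z$ into $h+3$ classes, one for each height and one for each cycle position.

Class $i$ has $Jn_i$ nodes and receives total score $\omega_i(B\mu)_z$. The numbers $n_i,\omega_i$ do not depend on $z$ or $v$, and $\sum_i\omega_i\le1$. The class of roots has $n_i=1$ and $\omega_i=\nu\beta^{d+h}$. By the choice of $h$ and $J$, the quantity $\Lambda=\sum_i\omega_i^2/(Jn_i)$ satisfies
$$\frac1{\eta^2JK}\le\frac{\nu^2\beta^{2d+2h}}J\le\Lambda\le\frac1J\le\eta^2 .\tag{6}$$
Cauchy–Schwarz within each class gives
$$\|Q^\top v\|_2^2\ge\Lambda\|B\mu\|_2^2 .\tag{7}$$

Now spread a minimizer of $\|B\mu\|_2$ evenly over the copies. The resulting vector $v^\circ$ is fair, and the collectors contribute exactly $\Lambda b_0^2$ to $\|Q^\top v^\circ\|_2^2$. The rest of each copy has total score at most $1/(JK)$. Thus
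$$\|Q^\top v^\circ\|_2^2\le\Lambda b_0^2+\frac1{JK}\le\Lambda(b_0+\eta)^2 .$$

**The optimal jump vector:** Ordinary PageRank gives each weakly connected component its share of the nodes. Hence
$$\|p_0\|_2^2\le\|p_0\|_\infty\le\frac{\max(n_0,3\Delta)}N\le\frac1{JK}\le\eta^2\Lambda .$$
Comparing $v^*$ with $v^\circ$ in (1), we obtain
$$\|p^*\|_2\le\|Q^\top v^\circ\|_2+2\|p_0\|_2\le\sqrt\Lambda\,(b_0+3\eta)\le4\eta .\tag{8}$$

Let $\alpha$ be the mass of $v^*$ outside the sources, and let $\alpha_1$ be its mass on the protected 2-cycle. That cycle has total score $\alpha_1$, so (8) gives $\alpha_1\le4\sqrt2\,\eta\le6\eta$. The fairness constraint implies $\nu\beta(\alpha-\alpha_1)\le\beta^2\alpha_1$. Consequently $\alpha\le\alpha_1/\nu\le6\eta/\nu$.

Let $v$ be $v^*$ conditioned on the sources, and let $\mu$ be its sum over copies. Then $p^*\ge(1-\alpha)Q^\top v$ entrywise. Equations (7) and (8) give $(1-\alpha)\|B\mu\|_2\le b_0+3\eta$. Since $\|B\mu\|_2\le1$, we have proved the following, with the size bound coming from (5).

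**Lemma 2.** *There is a constant $C'$ such that, for every $N\ge C'n(\beta^d\eta)^{-8/\theta}$, the construction gives a standard $N$-node network. There is a distribution $v$ on its sources, with sum $\mu$ over copies, such that*
$$p^*\ge(1-O(\eta))\,Q^\top v,\qquad \|B\mu\|_2^2\le b_0^2+O(\eta).$$

### B. Concentration Analysis

We next choose $F$ so that FSPR concentrates on the solution of a discrete problem.

A *constraint system* consists of a loopless $D$-regular multigraph on $m$ *cells*, where $D$ is a power of two, and finite $\mathbb F_2$-vector spaces $\Gamma$ of *states* and $\Sigma$ of *labels*. Each cell $c$ has a set $S_c\subseteq\Gamma$ of allowed states, and a linear map $\ell_{c,e}:\Gamma\to\Sigma$ for each incident edge $e$. A *solution* chooses $x_c^*\in S_c$ so that $\ell_{c,e}(x_c^*)=\ell_{c',e}(x_{c'}^*)$ on every edge $e=cc'$.

For $\gamma<1$, a system with solution $x^*$ is *$(L,\gamma)$-rigid* if its cells have levels in $\{0,\dots,L\}$ such that:

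- every cell of level 0 has $S_c=\{x_c^*\}$;
- every other cell has a nonempty set $E_c$ of edges to lower levels, and each allowed $x\ne x_c^*$ produces the same label as $x_c^*$ on at most a fraction $\gamma$ of $E_c$.

Let $Z$ be a sufficiently large upper bound on $m$, $D$, $|\Gamma|$, $|\Sigma|$ and $L(1-\gamma)^{-L}$.

**The layered graph:** Let $\Delta'$ be the largest power of two not exceeding $\Delta$. Since $\beta^{-2}<\Delta<2\Delta'\le\Delta'^2$, we have $1/\beta<\Delta'$. Put $d_0=\lceil\log_{1/\beta}Z^2\rceil$, so that $\beta^{d_0}\le Z^{-2}$ and $\Delta'^{d_0}\ge Z^2$. The graph has three stages.

1. Layer 0 contains all pairs $(c,x)$ with $x\in\Gamma$. The sources are those with $x\in S_c$. Each pair is the root of its own out-tree of depth $d_0$, with $D|\Sigma|$ leaves. Nodes of equal depth have the same number of children, a power of two between 1 and $\Delta'$. The leaves are named $(c,e,\lambda,x)$, where $e$ is incident to $c$ and $\lambda:\Sigma\to\mathbb F_2$ is linear. The shape of the tree and the placement of the pairs $(e,\lambda)$ do not depend on $x$.

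2. For each $(c,e,\lambda)$, choose subspaces $0=U_0\subseteq\dots\subseteq U_{d_0}=\ker(\lambda\ell_{c,e})$ with successive indices at most $\Delta'$. Layer $d_0+j$ has a node $(c,e,\lambda,x+U_j)$ for each coset. For $j<d_0$, this node links to $(c,e,\lambda,x+U_{j+1})$.

3. The terminals are the triples $(e,\lambda,i)$ with $i\in\mathbb F_2$. Order the ends of each edge as $e=(c,c')$. A final coset node of $c$ links to $(e,\lambda,\lambda\ell_{c,e}(x))$. A final coset node of $c'$ links to $(e,\lambda,1+\lambda\ell_{c',e}(x))$.

This graph has $d=2d_0+1$, $\beta^{-d}=O(Z^4)$ and $n=O(Z^5)$. With $\eta=Z^{-10}$, Lemma 2 applies to every $N\ge Z^{120/\theta}$, because $5+112/\theta\le117/\theta$.

**The objective:** Write $\mu_c(x)=\mu(c,x)$ and $a_c=\mu_c(\Gamma)$. For $e=(c,c')$ and $y\in\Sigma$, define
$$\delta_e(y)=\mu_c(\ell_{c,e}=y)-\mu_{c'}(\ell_{c',e}=y).$$
By construction,
$$D|\Sigma|\,(B\mu)(e,\lambda,i)=\mu_c(\lambda\ell_{c,e}=i)+\mu_{c'}(\lambda\ell_{c',e}=1+i).$$
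The two values for $i=0,1$ have sum $a_c+a_{c'}$ and difference $\sum_y(-1)^{\lambda(y)}\delta_e(y)$. Parseval's identity now gives
$$2D^2|\Sigma|\,\|B\mu\|_2^2=\sum_e\big[(a_c+a_{c'})^2+\|\delta_e\|_2^2\big].$$

By regularity, the average of $a_c+a_{c'}$ over edges is $2/m$. The uniform distribution on the pairs $(c,x_c^*)$ makes all these sums equal and every $\delta_e$ zero. It is therefore a minimizer, and
$$2D^2|\Sigma|\big(\|B\mu\|_2^2-b_0^2\big)=\sum_e\big[(a_c+a_{c'}-2/m)^2+\|\delta_e\|_2^2\big].\tag{9}$$
For the distribution in Lemma 2, the left side is $O(Z^{-7})$. Using $\|\delta_e\|_1\le\sqrt Z\|\delta_e\|_2$, we find $\xi=O(Z^{-3})$ such that
$$\|\delta_e\|_1\le\xi,\qquad a_c\le2/m+\xi\qquad\text{for all }e,c.\tag{10}$$

**Propagation across levels:** Let $\mathrm{err}_j$ be the maximum of $\mu_c(\Gamma\setminus\{x_c^*\})$ over cells of level at most $j$. Then $\mathrm{err}_0=0$.

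Take a cell $c$ of level $j\ge1$ and an edge $e\in E_c$. By (10), the states of $c$ that give an incorrect label on $e$ have mass at most $\mathrm{err}_{j-1}+\xi$. Averaging over $E_c$ and using rigidity gives
$$(1-\gamma)\,\mathrm{err}_j\le\mathrm{err}_{j-1}+\xi .$$
Thus $\mathrm{err}_L\le L(1-\gamma)^{-L}\xi=O(Z^{-2})$, and all incorrect states together have mass $O(1/Z)$.

By (10), the cells outside a given set $\mathcal C$ have mass at most $2(1-|\mathcal C|/m)+O(1/Z)$. Let $X(c,x)$ be the union, over all copies, of the out-trees rooted at $(c,x)$. These sets are disjoint. A jump to a copy of $(c,x)$ leaves at least $1-\beta^{d_0}\ge1-Z^{-2}$ of its score in $X(c,x)$. Combining these estimates with Lemma 2 gives the concentration bound.

**Lemma 3.** *For a rigid system and every $N\ge Z^{120/\theta}$, the construction gives a standard $N$-node network such that, for every set $\mathcal C$ of cells,*
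$$p^*\Big(\bigcup_{c\in\mathcal C}X(c,x_c^*)\Big)\ge1-2\Big(1-\frac{|\mathcal C|}m\Big)-O(1/Z).$$

## IV. Complexity Analysis of FSPR Approximation

We apply Lemma 3 twice. The first application is unconditional and concerns formulas. The second concerns algorithms, which may also use node identifiers.

### A. Complexity of Closed-Form Approximation

Assume $\kappa>1$ and let $N$ be large. Let $q$ be the largest power of two with $q^{120k/\theta}\le N$.

**The constraint system:** The cells are the pairs $(t,i)\in\mathbb Z_q\times\mathbb Z_{q/2}$. Join $(t,i)$ to every $(t+1,j)$, and color this edge $(t\bmod2,\ i+j)$. The graph is simple and $q$-regular, and edges at a common cell have distinct colors. Identify the $q$ colors with the elements of $\mathbb F_q$, and write $\tau_e$ for the color of $e$.

The level of $(t,i)$ is the cyclic distance from $t$ to 0. The states are the polynomials over $\mathbb F_q$ of degree less than $k$, and $\ell_{c,e}(x)=x(\tau_e)$. Level 0 allows only the zero polynomial. Other levels allow every state.

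The all-zero assignment is a solution. Each cell of positive level has at least $q/2$ edges to lower levels, and a nonzero state has fewer than $k$ roots. The system is thus $(q/2,\,2k/q)$-rigid. Here $L(1-\gamma)^{-L}=O(q)$, so Lemma 3 applies with $Z=q^k$. Fix the resulting network.

**Removing matrix functions:** By the Cayley–Hamilton theorem, a matrix function of $A$ is a linear combination of $I,A,\dots,A^{N-1}$. On our fixed network its coefficients are constants. Each power needs at most $\lceil\log_2N\rceil$ nested matrix products, which use three indices. We may therefore remove operation 3, multiplying the depth by at most $\lceil\log_2N\rceil$.

**Shifts:** A cell $c$ *owns* its out-tree nodes and coset nodes in all copies. It also owns the collectors of every edge $e$ whose first end is $c$. The remaining nodes have no owner.

A state $g\in\Gamma$ acts as an involution on the nodes owned by $c$. On out-tree and coset nodes it replaces $x$ by $x+g$. On collectors it replaces $(e,\lambda,i)$ by $(e,\lambda,i+\lambda(g(\tau_e)))$. Copies, batches and positions within trees and cycles are unchanged.

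A *$t$-shift* assigns states $g_c$ to some of the cells, subject to two conditions:

- $g_c=0$ if $c$ has level at most $t$;
- $g_c(\tau_e)=g_{c'}(\tau_e)$ for every edge $e=cc'$ with both ends assigned.

It acts on the nodes owned by assigned cells and fixes the unowned nodes.

We claim that a formula of depth at most $t$, without operation 3, keeps its value when a $t$-shift defined on the owners of its arguments is applied to those arguments. The proof is by induction on the formula.

Equality of nodes is preserved, because each action is a permutation that preserves owners. Group membership is preserved, because shifts vanish at level 0 and all states are allowed elsewhere. Arcs between nodes with a common owner are preserved by construction. An arc between different owners joins a final coset node of $c'$ to a terminal of an edge $(c,c')$, and the second condition preserves it. Non-arcs are preserved because shifts are involutions. This settles the indicators. Pointwise operations are immediate.

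For an aggregation, at most $k-1$ indices remain free. Restrict the shift to the set $U$ of their owners. For each cell $c\notin U$ separately, extend it to a $(t-1)$-shift on $U\cup\{c\}$ as follows.

- If $c$ has level at most $t-1$, its neighbors have level at most $t$. Take $g_c=0$.
- Otherwise, the neighbors of $c$ in $U$ prescribe $g_c$ at no more than $k-1$ distinct field elements. Choose $g_c$ by interpolation.

The actions of all these $g_c$, including those with $c\in U$, together form a permutation $\psi$ of $V$. Let $\bar u$ denote the free arguments. For every $u\in V$, the induction hypothesis shows that the aggregated formulas have equal values at $(\bar u,u)$ and $(\psi\bar u,\psi u)$. The two multisets coincide, which proves the claim.

**The error:** Put $\zeta=\theta/(250k)$ and $T=\lfloor N^\zeta\rfloor\lceil\log_2N\rceil$. Let $\hat p$ be given by a width-$k$ formula of depth at most $N^\zeta$. Let $\mathcal C$ consist of the cells of level greater than $T$, and put $X_g=\bigcup_{c\in\mathcal C}X(c,g)$.

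Assigning any state to a single cell of $\mathcal C$ is a $T$-shift. By the claim, the $q^k$ disjoint sets $X_g$ all have the same estimated score. On the other hand, $1-|\mathcal C|/m=(2T+1)/q$. Since $2\zeta<\theta/(120k)$, Lemma 3 gives
$$p^*(X_0)\ge1-O(T/q)=1-o(N^{-\zeta}).$$

If $\hat p$ is a probability vector, then $\hat p(X_0)\le q^{-k}$, and its error is at least $2(p^*(X_0)-q^{-k})$. For an arbitrary real vector $\hat p$, the equality $\hat p(X_0)=\hat p(X_g)$ with $g\neq0$ forces error at least $p^*(X_0)-p^*(X_g)$. Hence we obtain our main result.

**Theorem 4.** *Suppose $(1-\nu)^2\Delta>1$, fix $k\ge3$, and put $\zeta=\theta/(250k)$. For every sufficiently large $N$, there is a standard $N$-node network on which every width-$k$ formula of depth at most $N^\zeta$ has error at least $1-N^{-\zeta}$. If the formula returns a probability vector, then*
$$\|\hat p-p^*\|_1\ge2-N^{-\zeta}.$$

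The constants 1 and 2 are optimal, since the zero vector has error 1 and no probability vector has error above 2. The network is chosen before the formula, so the bound also holds for formulas fitted to that network.

### B. Complexity of Parallel Approximation

Let $\nu$ and $\phi$ be rational. NC denotes computation by logspace-uniform circuits of polynomial size and polylogarithmic depth. Such circuits can invert rational matrices [18], and they can be evaluated in polylogarithmic work space [19].

**At or below the threshold:** For $\kappa\le1$, polylogarithmically many iterations of (3) give error $1/(2N)$. It remains to compute $\Pi(z)$ in NC.

By (4), the support of $\Pi(z)$ is an initial segment of the nodes sorted by decreasing $z+br$. This order changes at only $O(N^2)$ values of $b$, so we can list $O(N^3)$ candidate supports. For each candidate in parallel, project $z$ onto the affine space of vectors that vanish outside it and satisfy the two equations of $\mathcal V$, if that space is nonempty. The nearest nonnegative result is $\Pi(z)$.

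Round the intermediate iterates to $O(\log N)$ bits, with Euclidean error at most $N^{-3}$ each. Since (3) is nonexpansive, these errors at most add. Leaving the last projection unrounded keeps the output exactly fair.

**Above the threshold:** Let $\kappa>1$ and fix a rational $\varepsilon\in(0,1)$. Suppose that a deterministic algorithm using polylogarithmic work space returns a probability vector with error at most $2-\varepsilon$ on every standard network. Put $\rho=\lceil4/\varepsilon\rceil$.

Consider a Boolean circuit with $2^s$ gates and fixed inputs, and select a tuple of $\rho^4$ gates. The Appendix constructs, in space polynomial in $s$, a standard network with $2^{O(s^2)}$ nodes and disjoint node sets $Y_y$, indexed by the possible values $y$ of the tuple. The true value $y^*$ satisfies
$$p^*(Y_{y^*})\ge1-\varepsilon/4 .\tag{11}$$
The algorithm's output has total variation distance at most $1-\varepsilon/2$ from $p^*$, so $\hat p(Y_{y^*})\ge\varepsilon/4$. Listing the values $y$ with $\hat p(Y_y)\ge\varepsilon/4$ gives at most $\rho$ candidates, including $y^*$. This takes space polynomial in $s$.

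We use these lists to evaluate the circuit. For each dyadic block of gates, maintain at most $\rho$ distinct strings, one of which gives the true gate values. For single gates, use $\{0,1\}$.

To merge two blocks, form the at most $\rho^2$ concatenations. Choose a position of disagreement for each pair, and pad these positions to a tuple of length $\rho^4$. Keep the strings whose restrictions appear in the candidate list for this tuple. The restrictions are distinct, so at most $\rho$ strings survive, and the true string is among them.

After $s$ rounds, check each remaining string against every gate. Only the true string passes. Each round transforms a table of size $2^{O(s)}$ in space polynomial in $s$. Recomputing table entries when needed keeps the total space polynomial in $s$.

Circuit evaluation is P-complete, so every problem in P would be solvable in polylogarithmic space. Padding then gives PSPACE = EXP.

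**Theorem 5.** *Fix rational $\nu$. If $(1-\nu)^2\Delta\le1$, an NC algorithm returns exactly fair scores with error at most $1/N$ for all networks with in-degrees at most $\Delta$ and all feasible rational targets. If $(1-\nu)^2\Delta>1$ and PSPACE $\ne$ EXP, then for no fixed $\varepsilon>0$ does a deterministic polylogarithmic-space algorithm, and in particular an NC algorithm, return a probability vector with error at most $2-\varepsilon$ on all standard networks.*

## V. Conclusion

On directed networks of bounded in-degree, the mean-field approximation can be replaced by an accurate formula of fixed width and polylogarithmic depth exactly when $(1-\nu)^2\Delta\le1$. Above this threshold, the depth needed for any fixed error below 2 by normalized formulas lies between $N^{\theta/(250k)}$ and $O(N^\theta\log N)$. For $\nu=0.15$, the lower bound applies with in-degrees and out-degrees at most two and a protected share of $0.2775$. The difficulty comes from minimizing the change in scores, since the first iterate of (3) is already exactly fair at constant depth.

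These are asymptotic worst-case results, and they are consistent with the empirical accuracy reported in [4]. Our networks are directed, disconnected and very large, and the constant 250 is not optimized. We do not determine the exact depth exponent, prove a lower bound on sequential running time, or treat undirected networks of unbounded degree.

## Appendix: Constraint System for Circuit Evaluation

We prove (11) by changing one coordinate of a multilinear extension at a time, in the spirit of [13], [14].

Number the gates $1,\dots,2^s$ in topological order, and identify them with the points of $\{0,1\}^s$. Gate $t$ has value $w_t=f_t(w_{a_t},w_{b_t})$, where either $a_t,b_t<t$, or $f_t$ is constant and $a_t,b_t$ are arbitrary.

Put $L=(2^s+1)(s+1)$, and let $q$ be the least power of two with $q\ge2L$. Let $\chi_t$ be the multilinear polynomial over $\mathbb F_q$ that equals 1 at $t$ and 0 elsewhere on the cube. Define
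$$W_t=\sum_{i\le t}w_i\chi_i,\qquad W_0=0 .$$

The cells are triples $(t,j,\mathbf z)$ with $0\le t\le2^s$ and $0\le j\le s$. Here $\mathbf z=(z^1,\dots,z^{\rho^4})$ is a tuple of points of $\mathbb F_q^s$ that agree in all coordinates after the $j$-th. The level is 0 if $t=0$, and $t(s+1)+j$ otherwise.

Take $\Sigma=\mathbb F_q^{\rho^4}$ and $\Gamma=\Sigma^2$, and write states as $(y,y')$. In the solution, $y=W_t(\mathbf z)$, evaluated point by point. On each edge defined below, the lower end uses its component $y$ as its label.

**Case $t=0$:** Only $(0,0)$ is allowed.

**Case $t\ge1$, $j\ge1$:** Every state is allowed, and the solution has $y'=\partial_jW_t(\mathbf z)$. For each $\tau\in\mathbb F_q$, join the cell to $(t,j-1,\mathbf z')$, where $\mathbf z'$ is obtained by setting the $j$-th coordinate of every point to $\tau$. The upper label is
$$\big(y_i+(\tau-z^i_j)\,y_i'\big)_i .$$
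The solution satisfies this edge by multilinearity. Two distinct states give the same label for at most one $\tau$.

**Case $t\ge1$, $j=0$:** All points of $\mathbf z$ equal one point $z$. Put $\mathbf z'=(a_t,b_t,z,\dots,z)$, and join the cell to $(t-1,s,\mathbf z')$ with upper label $y'$. Allow the states in which $y_1',y_2'\in\{0,1\}$ and every entry of $y$ equals
$$y_3'+f_t(y_1',y_2')\,\chi_t(z).$$
The solution has $y'=W_{t-1}(\mathbf z')$, and it is allowed because $W_t=W_{t-1}+w_t\chi_t$. An allowed state is determined by its label.

These cases establish the rigidity conditions with $\gamma=1/q$, and $(1-\gamma)^{-L}\le2$.

Let $\mathbf z^{\mathrm{out}}$ list the selected gates. Add duplicates of the cell $(2^s,s,\mathbf z^{\mathrm{out}})$, with the same states and downward edges, until they form a fraction at least $1-\varepsilon/16$ of all cells. Call them *output cells*.

Let $D$ be the least power of two that is at least the maximum degree. Take two copies of the whole system, and join each cell to its twin by enough parallel edges, carrying zero maps, to make the degree $D$. This preserves the solution, rigidity and the fraction of output cells.

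Lemma 3 now applies with $Z=2^{O(s^2)}$. Let $Y_y$ be the union of the sets $X(c,(y,y'))$ over all output cells $c$ and all $y'$. Since $W_{2^s}(\mathbf z^{\mathrm{out}})=y^*$,
$$p^*(Y_{y^*})\ge1-\varepsilon/8-O(1/Z)\ge1-\varepsilon/4$$
for large $Z$.

The network depends on the circuit's description and does not use the unknown gate values. Its nodes have names of length polynomial in $s$, and its arcs are determined by counting, field arithmetic and linear algebra on these names. It can therefore be generated, together with the sets $Y_y$, in space polynomial in $s$.
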